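# A Short Proof of the Gain and Safety of Continual Depth-limited Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In large zero-sum games, a player can exploit an opponent model one subgame at a time using the continual depth-limited restricted Nash response (CDRNR) of Milec, Kubíček, and Lisý. Its two guarantees bound the gain against the model and the loss against a worst-case opponent. However, their proofs use separate step-by-step arguments and an external regret decomposition theorem. We derive both from one telescoping sum, in which the strategy from each step plays against the opponent from the next step. The proof allows approximate value functions and inexact solving, and it gives the gain theorem with its original error term. We show that the published safety bound is false unless its error term is divided by $1-p$. We prove the corrected bound and show that it is tight.

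## 1 Introduction

A Nash equilibrium (NE) protects a player from every opponent, but it may win little from a weak one. The restricted Nash response (RNR) [2] trades some of this protection for profit. It assumes that the opponent follows a given model with probability $p$ and plays adversarially otherwise. Milec, Kubíček, and Lisý [1] combined RNR with depth-limited solving to obtain CDRNR.

Their main result has two parts [1, Theorems 5.2 and 5.3]. Up to approximation errors, CDRNR earns at least the game value against the model, and its exploitability is at most $p/(1-p)$ times its gain. The first proof is an induction over two coupled copies of the game, with errors controlled by the decomposition theorem of Burch et al. [3]. The second introduces a gain and an exploitability for every step and repeats the error accounting.

Both parts have a common reason. As the solved part of the game grows, the opponent is tied to the model in more places. Any opponent available in the next step was therefore available in the current one, and the current strategy is already prepared for it.

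Our contributions are: **1)** We describe the steps of CDRNR by nested sets of strategies in the original game. **2)** We prove both guarantees from one elementary lemma and one telescoping sum, using no result of [1] or [3]. **3)** We show that the published safety statement cannot be proved as printed when the errors are nonzero, and we give its sharp correction.

## 2 Background

Let $G$ be a finite two-player zero-sum extensive-form game with perfect recall. It has histories $H$, terminal histories $Z$, and utilities $u=u_1=-u_2$. We write $h\sqsubseteq z$ if $z$ extends $h$.

We identify a strategy with its **reach probabilities**. Thus $x(h)$ is the product of the action probabilities of player 1 on the path to $h$. The reaches $y(h)$ of player 2 and $c(h)$ of chance are defined in the same way. The sets $X$ and $Y$ of the players' strategies are then convex polytopes [5], and the expected utility

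$$u(x,y)=\sum_{z\in Z}x(z)\,y(z)\,c(z)\,u(z)$$

is bilinear. Let $v=\max_x\min_y u(x,y)$ be the value of the game. The **gain** of $x$ against a model $f\in Y$ and the **exploitability** of $x$ are

$$\mathcal G(x,f)=u(x,f)-v,\qquad \mathcal E(x)=v-\min_{y\in Y}u(x,y).$$

*Depth-limited Solving.* A **trunk** $T$ is a subtree that contains the root and is cut off along public states. Its non-terminal leaves form the **border**, and no information set crosses the cut. For each player, the border is partitioned into that player's (augmented) information sets. We denote them by $I$ for player 1 and $J$ for player 2. A player's own reach is constant on each of these sets, so we can write $x(I)$ and $y(J)$.

An **optimal value function** $V$ receives a profile on $T$ and completes it by an equilibrium of the subgames below the border. For the completed profile $(x,y)$, it returns the counterfactual values

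$$V(I)=\sum_{h\in I}\ \sum_{z\in Z,\ h\sqsubseteq z}\pi_1(h,z)\,y(z)\,c(z)\,u_1(z),$$

where $\pi_1(h,z)$ is the product of the action probabilities of player 1 between $h$ and $z$. The values $V(J)$ are defined symmetrically with $u_2$. As usual for depth-limited regret minimization [3, 4], the completion is *counterfactually optimal*: no other continuation of player 1 increases any $V(I)$, and no other continuation of player 2 increases any $V(J)$. An approximation $\bar V$ has **error at most $\epsilon_V$** if each value it returns is within $\epsilon_V$ of the value returned by $V$.

After querying $V$ at $(x,y)$, a solver evaluates an alternative strategy $x'$ by

$$\ell_1(x')=\sum_{z\in Z\cap T}x'(z)\,y(z)\,c(z)\,u_1(z)+\sum_I x'(I)\,V(I).$$

The function $\ell_2(y')$ is symmetric. We write $\bar\ell_1,\bar\ell_2$ when $\bar V$ replaces $V$.

## 3 Safe Model Exploitation

Fix a model $f\in Y$ and $p\in[0,1]$. RNR solves a modified game $G^M$ with two copies of $G$, which player 1 cannot tell apart. In the first copy, chosen with probability $p$, the opponent plays $f$. In the second, the opponent chooses any $y'\in Y$. By bilinearity, player 1 simply faces the strategy $pf+(1-p)y'$ in $G$. CDRNR queries the value function at these combined reaches, so the model binds the opponent only down to the depth limit.

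### 3.1 Definition

CDRNR builds trunks $T_0\subset T_1\subset\dots\subset T_n$, where $T_0$ is the root alone and $T_i$ adds a depth-limited subgame $S_i$ to $T_{i-1}$. The border of $T_i$ consists of a new part $S_i^B$ and a part $S_i^O$ inherited from $T_{i-1}$. The latter contains the exits of what [1] calls the full gadget. Let $|I_{S_i^B}|$ and $|I_{S_i^O}|$ count the information sets of both players in these parts.

Step $i$ produces a strategy $x_i$ and fixes player 1 to it on $T_i$. Put $X_0=X$ and

$$
\begin{aligned}
X_i&=\{x\in X:\ x=x_i\text{ on }T_i\},\\
Y_i&=\{y\in Y:\ y=pf+(1-p)y'\text{ on }T_i\text{ for some }y'\in Y\}.
\end{aligned}
$$

In step $i$, player 1 chooses from $X_{i-1}$ and the opponent from $Y_i$. These sets are convex, and since the trunks grow,

$$Y_1\supseteq Y_2\supseteq\dots\supseteq Y_n. \tag{1}$$

### 3.2 Computing CDRNR

The solver in step $i$ generates profiles $(x^t,y^t)\in X_{i-1}\times Y_i$ for $t=1,\dots,N$, and it queries $\bar V$ at each of them. It stores them only on $T_i$. For the analysis, we extend each profile by the completion that defines $V$. This does not affect membership in $X_{i-1}$ or $Y_i$. Let

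$$\bar r^t(x,y)=\bar\ell_1^t(x)-\bar\ell_1^t(x^t)+\bar\ell_2^t(y)-\bar\ell_2^t(y^t).$$

The step has **regret at most $\epsilon_R$** if

$$\frac1N\sum_{t=1}^N\bar r^t(x,y)\le\epsilon_R\qquad\text{for all }x\in X_{i-1},\ y\in Y_i. \tag{2}$$

In other words, $\epsilon_R$ bounds the sum of the two players' average regrets in the depth-limited $G^M$. The step returns the averages $x_i=\frac1N\sum_t x^t\in X_{i-1}$ and $y_i=\frac1N\sum_t y^t\in Y_i$. When $T_n=H$, the strategy $x_n$ is the full CDRNR strategy.

The parameters $\epsilon_V$ and $\epsilon_R$ are described only informally in [1], and the definitions above make them precise. Appendix B also treats steps solved directly as max-min problems.

## 4 Soundness of CDRNR

Define

$$\delta_i=\epsilon_R+|I_{S_i^B}|\,\epsilon_V+(1-p)\,|I_{S_i^O}|\,\epsilon_V,\qquad \delta=\sum_{i=1}^n\delta_i .$$

Let $\mathcal S=\{S_1,\dots,S_n\}$ and $\mathcal S'=\mathcal S\setminus\{S_n\}$. When $T_n=H$, the last trunk has no border, and $\delta$ is exactly the error term of [1]:

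$$\delta=\sum_{S\in\mathcal S'}|I_{S^O}|(1-p)\epsilon_V+|\mathcal S|\,\epsilon_R+\sum_{S\in\mathcal S'}|I_{S^B}|\,\epsilon_V .$$

The following statements hold for any game $G$, model $f$, sequence of trunks, and $p\in[0,1]$. They assume that $\bar V$ has error at most $\epsilon_V$ and that every step has regret at most $\epsilon_R$. The proofs are in Appendix A.

**Lemma 1.** *For all $x\in X_{i-1}$ and $y\in Y_i$, we have $u(x,y_i)\le u(x_i,y)+\delta_i$.*

The lemma says that each step returns an approximate saddle point. By (1), we may apply it with the previous strategy $x_{i-1}$ and the next opponent $y_{i+1}$. The resulting inequalities telescope and give both theorems.

**Theorem 2 (Gain of CDRNR).** $\ u(x_n,f)+\delta\ge v$.

This is Theorem 5.2 of [1]. With $p=1$, it is also their guarantee for the continual depth-limited best response.

**Theorem 3 (Safety of CDRNR).** $\ (1-p)\,\mathcal E(x_n)\le p\,\mathcal G(x_n,f)+\delta$. *Hence, for $p<1$,*

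$$\mathcal E(x_n)\le\frac{p}{1-p}\,\mathcal G(x_n,f)+\frac{\delta}{1-p}.$$

Theorem 5.3 of [1] has $\delta$ in place of $\delta/(1-p)$, so the two statements coincide when $\delta=0$ or $p=0$. The published proof divides an inequality by $1-p$ but leaves its error terms unchanged. For every $p\in(0,1)$, Observation 2 in Appendix C violates the published bound and attains ours with equality.

As in the recursive definition and the proofs of [1], every step respects all earlier commitments. We do not require $T_n=H$. If only the subgames along one line of play are solved, the theorems apply to the committed strategy together with its completion from the last step. They do not extend to a strategy assembled from independently solved branches, as Observation 3 shows.

## 5 Related Work

The algorithm and both guarantees are due to Milec, Kubíček, and Lisý [1], whose proofs are the only earlier ones we know. They already argue step by step, and the quantity $p\mathcal G-(1-p)\mathcal E$ appears in their safety proof. Our addition is the nesting (1) and the pairing of $x_i$ with $y_{i+1}$. These remove the duplicated tree, the intermediate best responses, and the per-step gains and exploitabilities.

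Restricted Nash response is due to Johanson, Zinkevich, and Bowling [2]. When $T_n=H$, the set $Y_n$ is their restricted set of opponent strategies. The earlier sets $Y_i$ impose the same restriction on a trunk only.

CFR-D [3] introduced the completion of trunk iterates by counterfactually optimal continuations, and Kovařík et al. [4] developed the theory of such value functions. Lemma 1 combines that idea with the standard passage from low regret to approximate equilibrium [6]. We prove it directly, which also explains the factor $1-p$ at the exits.

Safe exploitation search [7] and OX-Search [8] analyze other subgame constructions. Milec, Kovařík, and Lisý [9] use the model beyond the depth limit and cite the safety theorem of [1] in their analysis. Li and Huang [10] certify a restricted response after computing it, using a best response in the full game. Šustr et al. [11] show that decisions consistent with different equilibria can combine into an exploitable strategy. Observation 3 is an instance of their phenomenon.

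## 6 Conclusion

Each step of CDRNR returns an approximate saddle point, and the opponent's options only shrink from one step to the next. These two facts give a single lower bound against every mixture of the model with another strategy. Mixing the model with itself yields the gain theorem. Mixing it with a best response yields the safety theorem with a sharp error term.

## References

[1] D. Milec, O. Kubíček, V. Lisý. Continual depth-limited responses for computing counter-strategies in sequential games. arXiv:2112.12594; Adaptive and Learning Agents Workshop, 2024.

[2] M. Johanson, M. Zinkevich, M. Bowling. Computing robust counter-strategies. NIPS, 2007.

[3] N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. AAAI, 2014.

[4] V. Kovařík, D. Seitz, V. Lisý, J. Rudolf, S. Sun, K. Ha. Value functions for depth-limited solving in zero-sum imperfect-information games. Artificial Intelligence, 2023.

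[5] B. von Stengel. Efficient computation of behavior strategies. Games and Economic Behavior 14, 1996.

[6] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS, 2007.

[7] M. Liu, C. Wu, Q. Liu, Y. Jing, J. Yang, P. Tang, C. Zhang. Safe opponent-exploitation subgame refinement. NeurIPS, 2022.

[8] Z. Ge, Z. Xu, T. Ding, L. Meng, B. An, W. Li, Y. Gao. Safe and robust subgame exploitation in imperfect information games. ICML, 2024.

[9] D. Milec, V. Kovařík, V. Lisý. Adapting beyond the depth limit: Counter strategies in large imperfect information games. arXiv:2501.10464, 2025.

[10] B. Li, L. Huang. Agents that certify their own exploits: Confidence-scheduled restricted responses for safe opponent exploitation. arXiv:2607.28520, 2026.

[11] M. Šustr, M. Schmid, M. Moravčík, N. Burch, M. Lanctot, M. Bowling. Sound algorithms in imperfect information games. arXiv:2006.08740, 2020.

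## A Proofs

**Proof of Lemma 1.** Fix an iteration $t$. The terminal histories below a border set $I$ contribute at most $x(I)V^t(I)$ to $u_1(x,y^t)$, by counterfactual optimality. Equality holds for $x=x^t$. Therefore

$$u_1(x,y^t)-u_1(x^t,y^t)\le\ell_1^t(x)-\ell_1^t(x^t).$$

Add the same inequality for player 2, use $u_2=-u_1$, and write $V^t=\bar V^t+e^t$ with $|e^t|\le\epsilon_V$. This gives

$$u(x,y^t)-u(x^t,y)\le\bar r^t(x,y)+\sum_I\big(x(I)-x^t(I)\big)e^t(I)+\sum_J\big(y(J)-y^t(J)\big)e^t(J).$$

Every difference of reaches is at most 1 in absolute value, so $S_i^B$ contributes at most $|I_{S_i^B}|\epsilon_V$ to the two sums. On $S_i^O$ we have $x=x^t$, since both lie in $X_{i-1}$. We also have $|y-y^t|\le1-p$ there, since both lie in $Y_i$. Thus $S_i^O$ contributes at most $(1-p)|I_{S_i^O}|\epsilon_V$. Averaging over $t$ and using (2) gives $u(x,y_i)-u(x_i,y)\le\delta_i$. ∎

**Proof of Theorems 2 and 3.** Let $x_0$ be an NE strategy of player 1. Take any $y\in Y$ and put $y_{n+1}=pf+(1-p)y\in Y_n$. For $i=1,\dots,n$, we have $x_{i-1}\in X_{i-1}$, and $y_{i+1}\in Y_i$ by (1). Lemma 1 gives

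$$u(x_{i-1},y_i)\le u(x_i,y_{i+1})+\delta_i .$$

Summing over $i$,

$$v\le u(x_0,y_1)\le u(x_n,y_{n+1})+\delta=p\,u(x_n,f)+(1-p)\,u(x_n,y)+\delta .$$

The choice $y=f$ gives Theorem 2. If $y$ is a best response to $x_n$, the right side equals $v+p\,\mathcal G(x_n,f)-(1-p)\,\mathcal E(x_n)+\delta$, which gives Theorem 3. ∎

## B Solving a Step as a Max-min Problem

The telescoping uses the solver only through Lemma 1. The lemma also holds when a step is specified by an argmax, as in the idealized definition of [1]. Let $U(x,y)$ be the utility of the equilibrium completion of $(x,y)$ from $T_i$.

**Observation 1.** *Suppose step $i$ commits on $T_i$ to a strategy $\hat x$ that maximizes $\min_{y\in Y_i}U(x,y)$ over $x\in X_{i-1}$ to within $\epsilon$. Then there are $x_i$, equal to $\hat x$ on $T_i$, and $y_i\in Y_i$ that satisfy Lemma 1 with $\delta_i=\epsilon$.*

*Proof.* Let $[x]$ and $[y]$ be the sets of strategies that agree with $x$ and $y$ on $T_i$. The completion is a saddle point of $u$ on $[x]\times[y]$, and $Y_i$ is a union of classes $[y]$. By the minimax theorem,

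$$\min_{y\in Y_i}U(x,y)=\min_{y\in Y_i}\max_{x'\in[x]}u(x',y)=\max_{x'\in[x]}\min_{y\in Y_i}u(x',y).$$

Since $X_{i-1}$ is a union of classes $[x]$, the optimum of the step is the value $w$ of $u$ on $X_{i-1}\times Y_i$. Hence some $x_i\in[\hat x]$ guarantees $w-\epsilon$ against $Y_i$. Let $y_i$ be an optimal strategy of player 2 in this restricted game. Then $u(x,y_i)\le w\le u(x_i,y)+\epsilon$. ∎

In particular, solving to within $\epsilon_R$ an objective that is uniformly within $\eta$ of $U$ gives $\delta_i=\epsilon_R+2\eta$.

## C Counterexample Games

**Observation 2.** *For every $p\in(0,1)$, Theorems 2 and 3 are tight, and the bound $\mathcal E\le\frac{p}{1-p}\mathcal G+\delta$ is false.*

*Proof.* Take $\epsilon>0$ and $g\ge-\epsilon$, and put $b=(pg+\epsilon)/(1-p)$. Then $b>0$ and $-b\le g$. Player 1 either quits and receives 0, or plays. If he plays, player 2 chooses between giving him $g$ and giving him $-b$. The value of the game is 0. The model gives $g$.

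Solve the whole game in one step, with a single iterate in which player 1 plays and the free opponent gives $-b$. The opponent has no regret. Player 1 receives $pg-(1-p)b=-\epsilon$, so his regret is $\epsilon$. Thus $\delta=\epsilon_R=\epsilon$, $\mathcal G=g$, and

$$\mathcal E=b=\frac{p}{1-p}\,\mathcal G+\frac{\delta}{1-p}>\frac{p}{1-p}\,\mathcal G+\delta .$$

For $g=-\epsilon$, Theorem 2 also holds with equality. ∎

For example, $p=0.9$, $g=0$, and $\epsilon=0.1$ give exploitability 1, while the published bound is 0.1.

**Observation 3.** *If branches are solved without fixing each other's results, both guarantees can fail even with exact values and exact solving.*

*Proof.* Player 2 secretly chooses heads or tails. A fair public coin then selects subgame $A$ or $B$. In either subgame, player 1 guesses the choice and receives 1 if he is right and $-1$ otherwise. The value of the game is 0. Let the model play heads, and let $p\le\frac12$.

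Solve $A$ and leave $B$ to the value function. Suppose player 1 guesses heads in $A$ with probability $a$, and the opponent's combined probability of heads is $q\in[p,1]$. The payoff is

$$\tfrac12(2a-1)(2q-1)+\tfrac12|2q-1|.$$

Its minimum over $q$ is 0 for every $a$, so guessing tails is an exact solution. By symmetry, it is also an exact solution in $B$ when $A$ is left to the value function. The assembled strategy always guesses tails, and it has $\mathcal G=-1$ and $\mathcal E=1$. ∎

The recursion of Section 3 would instead solve $B$ with the guess in $A$ already fixed, and it would return heads.
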